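# A Short Proof of Strong Duality for Strictly Feasible Complex Quadratic Programs With One Inequality and One Equality Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beck and Eldar reduced the doubly constrained robust Capon beamformer with an ellipsoidal uncertainty set to a semidefinite program. Their main theorem is strong duality for the minimization of a quadratic function over $\mathbb C^n$, subject to one quadratic inequality and one quadratic equality, when the problem is strictly feasible. They deduce it from the extended complex S-lemma. We give a short direct proof under the same hypothesis. Stereographic projection reduces the hidden convexity of the problem to the fact that two closed semicircles of a circle have at least two common points. A supporting hyperplane in $\mathbb R^3$ then provides the multipliers. No S-lemma, numerical range theorem, rank-one decomposition, or semidefinite duality theorem is used.**

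***Index Terms*—Hidden convexity, nonconvex quadratic optimization, robust Capon beamforming, S-lemma, strong duality.**

## I. INTRODUCTION

The Capon beamformer for an array with steering vector $a\in\mathbb C^n$ and covariance matrix $R\succ0$ has weights $R^{-1}a/(a^*R^{-1}a)$. When only a nominal steering vector $a_0$ is available, Li, Stoica, and Wang [1] estimate $a$ by minimizing $a^*R^{-1}a$ over an uncertainty set. In [2], they also fix the norm of $a$ and take the set to be a ball, which gives the doubly constrained robust (DCR) beamformer. Beck and Eldar [3] treat the ellipsoidal version

$$
\text{(GDCR)}\qquad \min_{a\in\mathbb C^n}\{a^*R^{-1}a:\ \|a\|^2=n,\ (a-a_0)^*D(a-a_0)\le\epsilon\}. \tag{1}
$$

Their solution rests on a strong duality theorem for strictly feasible complex quadratic programs with one inequality and one equality constraint [3, Theorem III.1]. The difficulty of that theorem lies entirely in the extended S-lemma, which [3] quotes without proof and which goes back to Fradkov and Yakubovich [4]. The case of two inequalities is treated in [5], and [6] surveys the subject.

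The established approaches to such results add a coordinate $\tau$, so that quadratic functions of $z$ become Hermitian forms in $(z;\tau)$. They then need three ingredients:

1. a convexity or rank-one theorem for Hermitian forms, obtained from joint numerical ranges [7], rank-one decomposition [8], or rank reduction in the manner of [9];
2. separation or conic duality;
3. an argument for the vectors with $\tau=0$, which represent no point of the original problem.

The third ingredient is not a formality when there is an equality constraint and no definiteness assumption. Over the reals, for example, $x=0$ implies $-x^2\ge0$, but the homogenized condition $x\tau=0$ does not. See [10] for this phenomenon.

Here we replace the first and third ingredients together by one elementary lemma about the original functions. Its proof consists of a quadratic identity and an observation about semicircles. The points at infinity are reduced to a single point, the pole of a sphere. That point can always be avoided, because there are at least two points to choose from. Unattained infima and degenerate matrices therefore need no separate treatment.

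Several ideas in the proof have earlier sources. The representation of Hermitian forms on $\mathbb C^2$ by affine functions on a sphere is used by Davis [11] and Binding [12]. Passing from the convexity of an image plus a cone to multipliers is classical, and [13] gives an account. The closest work is on two *real* quadratic functions, whose joint image plus $\mathbb R^2_+$ is convex [14], [15, Theorem 4.19]. Nguyen [16] proves this by restricting to a line and noting that a parabola cannot enclose two independent rays. Our lemma is a complex counterpart with a third function, whose value must be matched exactly. The contribution is this lemma with its semicircle proof; the duality theorem and its beamforming consequences are those of [3].

Section II states the problem and proves the lemma. Section III derives strong duality and the optimality conditions, and Section IV applies them to (1).

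We write $(\cdot)^*$ for the conjugate transpose, $\Re$ and $\Im$ for real and imaginary parts, and $(z;\tau)$ for a stacked column. The relation $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite). As in [3], "min" and "max" do not presuppose attainment. The optimal value of a problem (P) is $\operatorname{val}(\mathrm P)$, and it is $+\infty$ for an infeasible minimization.

## II. PROBLEM FORMULATION AND A CONVEXITY LEMMA

For $j=1,2,3$, let

$$
f_j(z)=z^*A_jz+2\Re(b_j^*z)+c_j,
$$

where $A_j$ is any $n\times n$ Hermitian matrix, $b_j\in\mathbb C^n$, and $c_j\in\mathbb R$. We study

$$
\text{(Q2P)}\qquad \min_{z\in\mathbb C^n}\{f_3(z):\ f_1(z)\ge0,\ f_2(z)=0\}. \tag{2}
$$

Following [3], we call (Q2P) *strictly feasible* if there are $\tilde z,\tilde w\in\mathbb C^n$ with

$$
f_1(\tilde z)>0,\quad f_2(\tilde z)>0,\qquad f_1(\tilde w)>0,\quad f_2(\tilde w)<0. \tag{3}
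$$

In a convex program, the average of two points does at least as well as the average of their function values. The next lemma says that in (Q2P) some point does so, although it need not be the average. Strict feasibility is not needed here.

**Lemma II.1 (Averaging).** *Let $z,w\in\mathbb C^n$ and $\theta\in[0,1]$, and put $v_j=\theta f_j(z)+(1-\theta)f_j(w)$. Then there is $u\in\mathbb C^n$ with*

$$
f_1(u)\ge v_1,\qquad f_2(u)=v_2,\qquad f_3(u)\le v_3. \tag{4}
$$

*Proof:* Set $m=\theta z+(1-\theta)w$ and $d=\sqrt{\theta(1-\theta)}\,(z-w)$. Expanding $f_j$ about $m$ gives $v_j=f_j(m)+d^*A_jd$ and hence, for every $\zeta\in\mathbb C$,

$$
f_j(m+\zeta d)-v_j=L_j\big(2\zeta,\ |\zeta|^2-1\big), \tag{5}
$$

where

$$
L_j(p,t)=\Re\big(p\,(A_jm+b_j)^*d\big)+t\,d^*A_jd
$$

is a real linear function on $\mathbb C\times\mathbb R=\mathbb R^3$.

Take a great circle of the sphere $|p|^2+t^2=1$ on which $L_2=0$. Each of the inequalities $L_1\ge0$ and $L_3\le0$ holds on some closed semicircle of this circle. Two closed semicircles have at least two common points: they overlap in an arc of positive length unless they are opposite, and then they share both endpoints. We can therefore choose a common point $(p,t)$ other than the pole $(0,1)$, so that $t<1$.

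Let $\zeta=p/(1-t)$ be its stereographic projection. Then $|\zeta|^2=(1+t)/(1-t)$, so

$$
\big(2\zeta,\ |\zeta|^2-1\big)=\frac{2}{1-t}\,(p,t).
$$

The factor is positive, so (5) shows that $u=m+\zeta d$ satisfies (4). ∎

The real counterexample in [3, Section II] shows why $\zeta$ must be complex. Take $n=1$, $f_1(z)=2\Re z$, $f_2(z)=|z|^2-1$, and $f_3(z)=2\Re z-2$. Averaging the points $1$ and $-1$ with $\theta=1/2$ gives $(v_1,v_2,v_3)=(0,0,-2)$. The two semicircles are opposite, and their endpoints give the only solutions of (4), namely $u=\pm i$.

The only result that we quote is the supporting hyperplane theorem [17, Proposition 1.5.1]: *if $K\subseteq\mathbb R^k$ is nonempty and convex and $y_0$ is not an interior point of $K$, then some nonzero linear function $\ell$ satisfies $\ell(y)\ge\ell(y_0)$ for all $y\in K$.* The set need not be closed, and $y_0$ need not belong to it.

## III. STRONG DUALITY AND OPTIMALITY CONDITIONS

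The Lagrangian dual of (Q2P) is the semidefinite program

$$
\text{(D)}\quad \max_{\alpha\ge0,\ \beta,\lambda\in\mathbb R}\left\{\lambda:\
\begin{pmatrix}A_3&b_3\\ b_3^*&c_3-\lambda\end{pmatrix}\succeq
\alpha\begin{pmatrix}A_1&b_1\\ b_1^*&c_1\end{pmatrix}+
\beta\begin{pmatrix}A_2&b_2\\ b_2^*&c_2\end{pmatrix}\right\}. \tag{6}
$$

Its matrix inequality is the usual way of writing

$$
q(z):=f_3(z)-\lambda-\alpha f_1(z)-\beta f_2(z)\ge0\qquad\text{for all }z\in\mathbb C^n. \tag{7}
$$

Indeed, the Hermitian form of the difference of the two sides takes the value $|\tau|^2q(z/\tau)$ at $(z;\tau)$ whenever $\tau\ne0$, and such vectors are dense in $\mathbb C^{n+1}$.

**Theorem III.1 (Strong Duality [3]).** *Let (Q2P) be strictly feasible. Then:*

1. *if $\operatorname{val}(\mathrm{Q2P})$ is finite, then (D) attains its maximum and $\operatorname{val}(\mathrm D)=\operatorname{val}(\mathrm{Q2P})$;*
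2. *(D) is feasible if and only if $\operatorname{val}(\mathrm{Q2P})>-\infty$.*

*Proof:* Both claims follow once we show that, for every real $\lambda$,

$$
\lambda\le\operatorname{val}(\mathrm{Q2P})\iff\text{(7) holds for some }\alpha\ge0,\ \beta\in\mathbb R. \tag{8}
$$

If (7) holds with $\alpha\ge0$, then $f_3(z)\ge\lambda$ at every feasible $z$. This proves one direction.

For the other, let $\lambda\le\operatorname{val}(\mathrm{Q2P})$ and consider the nonempty set

$$
K=\{y\in\mathbb R^3:\ f_1(z)\ge y_1,\ f_2(z)=y_2,\ f_3(z)\le y_3\ \text{ for some }z\in\mathbb C^n\}.
$$

It is convex: if $z$ and $w$ witness $y,y'\in K$, then the point $u$ of Lemma II.1 witnesses $\theta y+(1-\theta)y'\in K$. It contains no point $(0,0,\lambda')$ with $\lambda'<\lambda$, so $(0,0,\lambda)$ is not an interior point. Hence there is $(\alpha,\beta,\mu)\ne0$ such that

$$
\mu(y_3-\lambda)\ge\alpha y_1+\beta y_2\qquad\text{for all }y\in K.
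$$

Within $K$ we may decrease $y_1$ or increase $y_3$ without bound, so $\alpha\ge0$ and $\mu\ge0$. Taking $y_j=f_j(z)$ gives

$$
\mu\big(f_3(z)-\lambda\big)\ge\alpha f_1(z)+\beta f_2(z)\qquad\text{for all }z\in\mathbb C^n. \tag{9}
$$

If $\mu=0$, then $(\alpha,\beta)\ne0$. By (3), the right side of (9) is then positive at $\tilde z$ if $\beta\ge0$, and at $\tilde w$ if $\beta<0$, which is a contradiction. Thus $\mu>0$, and dividing (9) by $\mu$ gives (7). ∎

This completes the proof of the main theorem. The case $\lambda=0$ of (8) is the extended S-lemma [3, Theorem II.1], which has therefore been proved as well.

The argument also shows why the first constraint cannot be made an equality. Let $n=1$, $f_1(z)=2\Re z$, $f_2(z)=2\Im z$, and $f_3(z)=-|z|^2$, and average the points $\pm1$ with $\theta=1/2$. The only unit vector with $L_1=L_2=0$ and $L_3\le0$ is the pole. Correspondingly, the minimum of $f_3$ subject to $f_1=f_2=0$ is $0$, while every Lagrangian is unbounded below.

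For completeness, we derive the optimality conditions of [3].

**Theorem III.2 (Optimality Conditions [3]).** *Let (Q2P) be strictly feasible with finite value, and let $(\alpha,\beta,\lambda)$ solve (D). A feasible point $z$ of (Q2P) is optimal if and only if*

$$
(A_3-\alpha A_1-\beta A_2)z=\alpha b_1+\beta b_2-b_3,\qquad \alpha f_1(z)=0. \tag{10}
$$

*Proof:* By (6), $A_3-\alpha A_1-\beta A_2\succeq0$. The function $q$ in (7) is therefore convex, and the first equation in (10) says exactly that $z$ minimizes $q$. By Theorem III.1, every feasible $x$ satisfies

$$
f_3(x)-\operatorname{val}(\mathrm{Q2P})=q(x)+\alpha f_1(x),
$$

and both terms on the right are nonnegative. If $z$ is optimal, both terms vanish at $z$, which gives (10). If (10) holds, then $z$ minimizes each term over the feasible set, so it is optimal. ∎

### A. A Shortcut in the Quadratic Feasibility Problem

When the matrix in (10) is singular, the recovery procedure of [3, Section III-B, Case II] requires a common zero of two quadratic functions $g_1,g_2$ of the same form as the $f_j$. It first computes points $w_0,w_1$ with

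$$
g_2(w_0)=g_2(w_1)=0,\qquad g_1(w_0)\le0\le g_1(w_1).
$$

It then distinguishes two cases, one of which leads to a quartic equation.

Given such points, identity (5) yields a common zero directly. Choose $\theta\in[0,1]$ with $\theta g_1(w_0)+(1-\theta)g_1(w_1)=0$. Form $m,d,L_1,L_2$ as in Lemma II.1, using the functions $g_1,g_2$ and the points $w_0,w_1$. The two linear equations $L_1=L_2=0$ in $\mathbb R^3$ have a unit solution $(p,t)$, and after a change of sign we may assume $t\le0$. Then

$$
u=m+\frac{p}{1-t}\,d
$$

satisfies $g_1(u)=g_2(u)=0$.

## IV. APPLICATION TO THE GENERALIZED DCR BEAMFORMER

Problem (1) is the instance of (Q2P) with

$$
f_1(a)=\epsilon-(a-a_0)^*D(a-a_0),\qquad f_2(a)=\|a\|^2-n,\qquad f_3(a)=a^*R^{-1}a.
$$

**Proposition IV.1 ([3]).** *Let $R\succ0$, $D\succeq0$, $\epsilon>0$, and $\|a_0\|^2=n$. Then (1) and the semidefinite program*

$$
\max_{\alpha\ge0,\ \beta,\lambda\in\mathbb R}\left\{\lambda:\
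\begin{pmatrix}R^{-1}+\alpha D-\beta I&-\alpha Da_0\\ -\alpha a_0^*D&\alpha(a_0^*Da_0-\epsilon)+\beta n-\lambda\end{pmatrix}\succeq0\right\} \tag{11}
$$

*have the same value, and both attain it. If $(\alpha,\beta,\lambda)$ solves (11) and $R^{-1}+\alpha D-\beta I\succ0$, then the unique solution of (1) is*

$$
a=\alpha\,(R^{-1}+\alpha D-\beta I)^{-1}Da_0.
$$

*Proof:* The feasible set of (1) is compact and contains $a_0$, so the minimum is finite and attained. For small $\delta>0$, the points $\tilde z=(1+\delta)a_0$ and $\tilde w=(1-\delta)a_0$ satisfy (3). Since (11) is (D) for these data, Theorem III.1 gives the first claim. The formula is the first equation in (10). ∎
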